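# On the Minimax Tail Probability of Instrumental Variables Estimators with Some Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a causal effect $\beta$ in the linear instrumental variables model when at most $s<L/2$ of $L$ instruments are invalid, with direct effects of any size. The number $L$ is fixed, all instruments are relevant, and the errors are homoskedastic. Relative strengths and (nonsingular) correlations are unrestricted. Let $\tau_{2s}$ be the largest asymptotic standard deviation of a two-stage least squares (2SLS) estimator that treats $2s$ instruments as invalid. Under moment conditions, and for $z\to\infty$ sufficiently slowly with the sample size $n$, we show that the smallest worst-case probability of an error above $z\tau_{2s}/\sqrt n$ is $(\rho_s+o(1))(1-\Phi(z))$. The constant $\rho_s$ is the largest eigenvalue of an explicit graph. We also find the exact trade-off between different values of $s$. An estimator attaining these bounds equals oracle 2SLS with probability tending to one, at any fixed parameter at which the valid instruments form the largest group. One version is minimax, constant included, over the whole majority class, and has a strictly better error exponent than the median estimator for every smaller $s$.

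**Key Words:** causal inference, invalid instruments, median estimator, minimax estimation, moderate deviations, oracle property

## 1 Introduction

An instrumental variable (IV) identifies the effect of a confounded exposure only if it is related to the outcome through that exposure alone. Researchers often have several candidate instruments and suspect that some of them violate this restriction, without knowing which. Mendelian randomisation is the leading example, as a genetic variant may affect the outcome through more than one pathway.

Kang et al. (2016) showed that the effect is identified when fewer than half of the instruments are invalid. Building on Han (2008), Windmeijer, Farbmacher, Davies and Davey Smith (2017, Theorem 1), henceforth WFDS, proved that the median of the ratio estimates is then root-$n$ consistent for any strengths and correlations of the instruments. Its limit is a normal order statistic, and an adaptive Lasso started from it has the oracle property. Guo et al. (2018) and Windmeijer et al. (2021) obtained the oracle property under the weaker plurality rule, which requires the valid instruments to form the largest group. Lin et al. (2024) allowed for many weak instruments, and Burman et al. (2026) proved asymptotic normality of a smoothed mode. These distributional results need the direct effects to be separated from zero. Kang et al. (2022), Guo (2023) and Mei et al. (2026) gave confidence intervals that tolerate small direct effects. To our knowledge, the best attainable worst-case accuracy has not been determined exactly.

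The closest optimality results come from other fields. Cai and Low (2004) bounded minimax risks over unions of convex sets. Kotekal and Gao (2024) found minimax rates for a normal location model with sparse shifts. In secure estimation, Mo and Sinopoli (2015) showed that guarding against $s$ corrupted sensors leads to estimators that discard $2s$ of them, and Ren et al. (2020) found the optimal error exponent for independent Gaussian sensors and a known bound $s$. We therefore claim no novelty for the role of $2s$ in the exponent. Ren et al. (2020, Remark 3) leave open how to balance different values of $s$, a question treated for binary tests by Ren et al. (2018). For regular models, which here means $s=0$, sharp bounds on tail probabilities are due to Ermakov (2012).

This paper determines the minimax tail probability itself, up to a factor $1+o(1)$, jointly over all $s<L/2$. As in WFDS, $L$ is fixed, all instruments are relevant and the errors are homoskedastic. We add moment conditions and consider errors of order $z/\sqrt n$, with $z\to\infty$ in a moderate deviation range. The direct effects are arbitrary and may depend on $n$.

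The answer is the largest eigenvalue of a graph whose edges join the parameter values that are hardest to tell apart. Its eigenvector gives both the least favourable prior and the critical values of an optimal estimator. That estimator also has the oracle property under the plurality rule, so in this range the oracle property costs nothing in worst-case tail probability. The median, in contrast, has a suboptimal exponent in every design, unless $s$ is the largest value that the majority rule allows.

Three of our devices are borrowed. Estimators are built from pairwise tests in Birgé (1983). A preferred estimator is restricted to a safe range in Efron and Morris (1971). A squared principal eigenfunction serves as a least favourable prior in Bickel (1981).

Section 2 gives the model and a lower bound for the median. Section 3 introduces the graph and a lower bound for all estimators. Section 4 constructs the estimator and proves the main theorem. Section 5 evaluates the constants, and Section 6 concludes.

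We write $\bar\Phi=1-\Phi$ for the standard normal tail and $\phi$ for the density. The number of non-zero entries of $a$ is $\|a\|_0$, and $M_Z=I-Z(Z'Z)^{-1}Z'$. We repeatedly use that, for fixed $c$ and $z\to\infty$,
$$\bar\Phi\big(z+c/z+o(1/z)\big)=(e^{-c}+o(1))\,\bar\Phi(z).\tag{1}$$

## 2 Model and Median Estimator

We observe an i.i.d. sample $\{Y_i,D_i,Z_i\}_{i=1}^n$, with $Z_i\in\mathbb R^L$, from
$$Y_i=D_i\beta+Z_i'\alpha+\varepsilon_i,\qquad D_i=Z_i'\gamma+v_i,\tag{2}$$
where $E[\varepsilon_i|Z_i]=0$, $E[\varepsilon_i^2|Z_i]=\sigma^2$, $E[Z_iv_i]=0$ and $E[Z_iZ_i']=Q$. Instrument $j$ is invalid if $\alpha_j\ne0$. The *plurality rule* says that zero occurs among the $\alpha_j/\gamma_j$ strictly more often than any other value.

We call $(\gamma,Q,\sigma)$ the *design* and fix a reference value for it, unknown to the researcher. Let $W_i=(Z_i',\varepsilon_i,v_i)'$ and let $z=z_n\to\infty$. The following two assumptions hold throughout.

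**Assumption 1** *$Q$ is positive definite, $\sigma>0$, and $\gamma_j\neq0$ for all $j$.*

**Assumption 2** *For a constant $K$, one of the following cases applies:*

*(a) $E\|W_i\|_2^6\le K$ and $z^2\le\frac12\log n$;*

*(b) $E\exp(\|W_i\|_2^2/K)\le2$ and $z=o(n^{1/6})$.*

We take $K$ large enough for the moment bound to hold strictly under a *normal reference law*. Under this law $Z_i\sim N(0,Q)$, and $(\varepsilon_i,v_i)$ is a centred normal pair independent of $Z_i$, with $\mathrm{Var}(\varepsilon_i)=\sigma^2$ and some nonsingular covariance matrix.

Fix an integer $m$ with $0\le m<L/2$. For $k\le m$, let $\mathcal P_n(k)$ contain all laws that satisfy (2) and the moment bound, have $\|\alpha\|_0\le k$, and have a design within distance $n^{-1/3}$ of the reference value. There is no restriction on $\beta$ or on the non-zero $\alpha_j$. The choice $m=\lceil L/2\rceil-1$ gives the majority class.

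Equip $\mathbb R^L$ with the inner product $\langle a_1,a_2\rangle=a_1'Qa_2/\sigma^2$ and its norm $\|\cdot\|$. For a proper subset $U\subset\{1,\dots,L\}$, let $c_U$ be the orthogonal projection of $\gamma$ on the vectors supported in $U$, and put
$$g_U=\gamma-c_U,\qquad \sigma_U=\frac1{\|g_U\|},\qquad w_U=\sigma_Ug_U,\qquad \tau_j=\max_{|U|=j}\sigma_U .$$
The vector $g_U$ agrees with $\gamma$ outside $U$, so it is non-zero. The unit vector $w_U$ is orthogonal to all vectors supported in $U$, and $\langle w_U,\gamma\rangle=1/\sigma_U$. The quantity $\sigma_U^2$ is the asymptotic variance of a correctly specified 2SLS estimator that treats $U$ as invalid. We call $U$ *least favourable* if $\sigma_U=\tau_{|U|}$.

**Lemma 1** *(a) $\tau_0<\tau_1<\dots<\tau_{L-1}$. (b) If $U$ is least favourable, the support of $c_U$ is exactly $U$. (c) Distinct least favourable sets have distinct vectors $w_U$.*

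**Proof.** As $g_U\ne0$, it is not orthogonal to some coordinate vector, whose index $j$ must lie outside $U$. Adding $j$ to $U$ strictly lowers $\|g_U\|$, which gives (a). If $c_U$ vanished at some $j\in U$, then $\sigma_{U\setminus\{j\}}=\tau_{|U|}$, contradicting (a). Finally, $w_U$ determines $\sigma_U=1/\langle w_U,\gamma\rangle$, hence $g_U$ and $c_U$, and hence $U$ by (b). ∎

Stack the observations in $y$, $d$, $Z$, $\varepsilon$ and $v$. Let $\hat Q=Z'Z/n$, $\hat\gamma=(Z'Z)^{-1}Z'd$ and $\hat\Gamma=(Z'Z)^{-1}Z'y$. Then
$$\sqrt n\,\hat\Gamma=\sqrt n\beta\,\hat\gamma+\sqrt n\,\alpha+e,\qquad e=\hat Q^{-1}Z'\varepsilon/\sqrt n.\tag{3}$$
The median estimator $\hat\beta_{\rm med}$ is the median of the ratios $\hat\pi_j=\hat\Gamma_j/\hat\gamma_j$. We use it to form $\hat\sigma^2=\|M_Z(y-d\hat\beta_{\rm med})\|_2^2/n$.

Hats denote quantities computed from the estimated design $(\hat\gamma,\hat Q,\hat\sigma)$, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the corresponding inner product and norm. The 2SLS estimator that treats $U$ as invalid is $\hat\beta_U=\hat\sigma_U\langle\hat w_U,\hat\Gamma\rangle_n$. The oracle estimator $\hat\beta_{or}$ takes $U=\operatorname{supp}\alpha$.

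**Lemma 2** *Let $\tilde e=Q^{-1}Z'\varepsilon/\sqrt n$. The following hold uniformly over $\mathcal P_n(m)$.*

*(a) $P(\langle w,\tilde e\rangle>u)=(1+o(1))\bar\Phi(u)$, uniformly in $\|w\|=1$ and $0\le u\le z+1$.*

*(b) There is an event $G_n$ with $P(G_n^c)=o(\bar\Phi(z))$ on which the estimated design is within $O(n^{-1/3})$ of the reference design, $\|e\|_n\le z+1$, and $\langle\hat w_U,e\rangle_n=\langle w_U,\tilde e\rangle+o(1/z)$ for all $U$.*

**Proof.** See Appendix A.1. ∎

We first bound the worst-case tail of the median from below.

**Proposition 1** *Let $m=\lceil L/2\rceil-1$ and $k\le m$. If $t\to\infty$ and $t=o(n^{1/6})$, then*
$$\sup_{P\in\mathcal P_n(k)}P\big(\sqrt n|\hat\beta_{\rm med}-\beta|>t\big)\ge\exp\Big\{-(1+o(1))\frac{t^2}{2\tau_{m+k}^2}\Big\}.$$

**Proof.** Take a least favourable $U$ of size $m+k$ and a subset $A\subset U$ of size $k$. Use the normal reference law, with $\alpha_j=\gamma_j$ on $A$ and $\alpha_j=0$ elsewhere. Fix $\eta>0$.

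Given $Z$, we have $e\sim N(0,\sigma^2\hat Q^{-1})$. So the event $\|e-(1+\eta)tg_U\|\le1$ has probability at least $\exp\{-(1+o(1))(1+\eta)^2t^2/(2\sigma_U^2)\}$. By Bernstein's inequality, $\hat\gamma-\gamma=O(n^{-1/3})$ outside an event of probability $O(\exp(-cn^{1/3}))$, which is negligible in comparison.

When both events occur, (3) gives $\sqrt n(\hat\pi_j-\beta)=(1+\eta+o(1))t$ for $j\notin U$, and $\hat\pi_j-\beta=1+o(1)$ for $j\in A$. Thus at least $L-m$ ratios exceed $\beta+t/\sqrt n$, and so does the median. Let $\eta\downarrow0$. ∎

**Remark 1** *A diverging radius is unavoidable for oracle estimators, for the reason given by Leeb and Pötscher (2008). Suppose $\hat\beta-\hat\beta_\emptyset=o_p(n^{-1/2})$ at $\alpha=0$ under the normal reference law. By contiguity the same holds at $\alpha=a/\sqrt n$, where $\hat\beta_\emptyset$ has asymptotic bias $\sigma_\emptyset\langle w_\emptyset,a\rangle$. This is unbounded over $\|a\|_0=1$. Hence $\sup_{\mathcal P_n(1)}P(\sqrt n|\hat\beta-\beta|>t)\to1$ for every fixed $t$.*

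## 3 Feasibility Condition

As the number of invalid instruments is unknown, we set an accuracy target for each possible number. Take a *profile* of positive radii $r=(r_0,\dots,r_m)$ and positive weights $p=(p_0,\dots,p_m)$. The risk of an estimator is
$$\mathcal R_n(\hat\beta)=\max_{0\le k\le m}\ \sup_{P\in\mathcal P_n(k)}\frac{P\big(\sqrt n|\hat\beta-\beta|>zr_k\big)}{p_k\bar\Phi(z)}.$$
We call $r$ *feasible* if
$$r_k+r_l\ge2\tau_{k+l}\qquad\text{for all }0\le k,l\le m.\tag{4}$$

Let $r$ be feasible. An ordered pair $(A,B)$ of disjoint sets, each of size at most $m$, is *critical* if
$$r_{|A|}+r_{|B|}=2\sigma_U,\qquad U=A\cup B.$$
By (4), $U$ is then least favourable. The *endpoints* of the pair are the vectors
$$\nu^-=2\sigma_U\,c_{U|A},\qquad \nu^+=-2\sigma_U\,c_{U|B},$$
where $c_{U|A}$ equals $c_U$ on $A$ and zero elsewhere. By Lemma 1(b), their supports are $A$ and $B$. They satisfy
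$$2\sigma_U\gamma+\nu^+-\nu^-=2w_U.\tag{5}$$
So if the direct effects change from $\nu^-$ to $\nu^+$ while the causal effect rises by $r_{|A|}+r_{|B|}$, the reduced form moves by a distance of only 2.

Form a graph whose vertices are the distinct vectors that occur as endpoints, with one edge for each critical pair. Let $H_{\nu\mu}$ be the number of critical pairs with $(\nu^-,\nu^+)=(\nu,\mu)$, plus the number with $(\nu^-,\nu^+)=(\mu,\nu)$. Define
$$\lambda(r,p)=\max_{x\ne0}\frac{x'Hx}{\sum_\nu p_{\|\nu\|_0}\,x_\nu^2},\tag{6}$$
with $\lambda(r,p)=0$ if there are no critical pairs.

**Proposition 2** *Let $\hat\beta$ be any sequence of estimators, possibly depending on the reference design. If $r$ is feasible, then $\liminf\mathcal R_n(\hat\beta)\ge\lambda(r,p)$. Otherwise $\mathcal R_n(\hat\beta)\to\infty$.*

**Proof.** See Appendix A.2. ∎

On each connected component of the graph, the matrix with entries $H_{\nu\mu}/p_{\|\nu\|_0}$ is non-negative and irreducible. By the Perron–Frobenius theorem it has a positive eigenvector, unique up to scale, and by (6) its eigenvalue is at most $\lambda(r,p)$. Joining these eigenvectors gives a positive vector $x$ with
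$$\sum_\mu H_{\nu\mu}\frac{x_\mu}{x_\nu}\le\lambda(r,p)\,p_{\|\nu\|_0}\qquad\text{for every vertex }\nu.\tag{7}$$

## 4 A Minimax Estimator when $s<L/2$ and the Oracle Property

We allow $r$ to be a known, locally Lipschitz function of the design, such as $r_k=\tau_{2k}$, and write $\hat r$ for its plug-in estimate. Let $h=n^{-1/4}z^{-1/2}$. As $z=o(n^{1/6})$,
$$n^{-1/3}=o(h),\qquad z^2h\to0.\tag{8}$$
Put $t_k=z(\hat r_k-h)$. The estimator is constructed in three steps.

*Step 1: the graph.* Declare $(A,B)$ critical if $|\hat r_{|A|}+\hat r_{|B|}-2\hat\sigma_{A\cup B}|\le h$. Treat two estimated endpoints as the same vertex if they differ by at most $h$ in every coordinate. Compute the vector $x$ in (7) for the resulting graph. For each critical pair put
$$z_{AB}=\frac{t_{|A|}+t_{|B|}}{2\hat\sigma_{A\cup B}},\qquad \delta_{AB}=\frac1z\log\frac{x_{\nu^-}}{x_{\nu^+}}.$$

*Step 2: the tests.* A *candidate* is a triple $(b,a,k)$ with $b\in\mathbb R$, $a\in\mathbb R^L$ and $\|a\|_0\le k\le m$. Here $(b,a)$ stands for $(\sqrt n\beta,\sqrt n\alpha)$. Its residual is $R=\sqrt n\hat\Gamma-b\hat\gamma-a$. We accept the candidate if
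$$\|R\|_n\le z+1\tag{9}$$
and if, for every critical pair $(A,B)$ with union $U$,
$$\langle\hat w_U,R\rangle_n\le z_{AB}+\delta_{AB}\quad\text{whenever }k=|A|\text{ and }\|a-z\hat\nu^-\|_\infty\le z^{3/4},\tag{10}$$
$$\langle\hat w_U,R\rangle_n\ge-z_{AB}+\delta_{AB}\quad\text{whenever }k=|B|\text{ and }\|a-z\hat\nu^+\|_\infty\le z^{3/4}.\tag{11}$$
Condition (9) is an overall test of fit. Conditions (10) and (11) are one-sided 2SLS $t$-tests, applied only near the hardest configurations.

*Step 3: the estimate.* Let $I$ be the intersection of the intervals $[b-t_k,b+t_k]$ over all accepted candidates, with $I=\mathbb R$ if there are none.

We form a pilot $\tilde\beta$ by plurality voting, in the spirit of Guo et al. (2018). Choose $j$ to maximise the number of ratios within $n^{-1/4}$ of $\hat\pi_j$, treat the instruments with the remaining ratios as invalid, and apply 2SLS. The final estimator $\hat\beta^*$ is the point of $I/\sqrt n$ nearest to $\tilde\beta$. If $I$ is empty or a step is not well defined, set $\hat\beta^*=0$. All steps are semialgebraic in the data, so $\hat\beta^*$ is measurable.

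**Theorem 1** *Consider model (2) under Assumptions 1 and 2, with $L$ fixed, $m<L/2$ and $r$ feasible.*

*(a) The estimator $\hat\beta^*$ is asymptotically minimax:*
$$\lim_{n\to\infty}\mathcal R_n(\hat\beta^*)=\lim_{n\to\infty}\inf_{\hat\beta}\mathcal R_n(\hat\beta)=\lambda(r,p).$$

*(b) Take any fixed law with the reference design that satisfies the moment bound and the plurality rule, even with $\|\alpha\|_0>m$. Then $P(\hat\beta^*=\hat\beta_{or})\to1$, and hence*
$$\sqrt n(\hat\beta^*-\beta)\xrightarrow{d}N(0,\sigma^2_{\operatorname{supp}\alpha}).$$

**Proof.** For (a), Proposition 2 leaves only the upper bound. We work on $G_n$ with $n$ large. The quantities $\hat r$, $\hat\sigma_U$ and $\hat c_U$ are then within $O(n^{-1/3})=o(h)$ of their reference values. Step 1 checks finitely many equalities at tolerance $h\to0$, so it returns the true graph. By (8),
$$t_k\le zr_k,\qquad t_k=zr_k+o(1/z),\qquad z_{AB}=z+o(1/z).\tag{12}$$

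*The set $I$ is not empty.* Compact intervals that intersect pairwise have a common point. Suppose then, for a contradiction, that $(b_1,a_1,k)$ and $(b_2,a_2,l)$ are accepted and that $\Delta=b_2-b_1>t_k+t_l$. Let $A$ and $B$ be the supports of $a_1$ and $a_2$, and let $U=A\cup B$. The residuals satisfy
$$R_1-R_2=\Delta\hat g_U+(\Delta\hat c_U+a_2-a_1).$$
The two terms are orthogonal, so (9) gives
$$\Delta^2/\hat\sigma_U^2+\|\Delta\hat c_U+a_2-a_1\|_n^2\le(2z+2)^2.\tag{13}$$
With (12), this implies $r_k+r_l\le2\sigma_U+o(1)$. There are finitely many triples $(k,l,U)$, so for large $n$
$$r_k+r_l\le2\sigma_U\le2\tau_{|U|}\le2\tau_{k+l}\le r_k+r_l .$$
Equality holds throughout, and Lemma 1(a) gives $|U|=k+l$. Hence $A$ and $B$ are disjoint, have sizes $k$ and $l$, and form a critical pair.

Now $\Delta/\hat\sigma_U>2z_{AB}=2z+o(1/z)$. By (13), $\Delta=2z\sigma_U+O(1)$ and $\Delta\hat c_U+a_2-a_1=O(\sqrt z)$. Reading this vector separately on $A$ and on $B$,
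$$a_1=z\hat\nu^-+O(\sqrt z),\qquad a_2=z\hat\nu^++O(\sqrt z).$$
So (10) applies to the first candidate and (11) to the second. Subtracting them,
$$\Delta/\hat\sigma_U=\langle\hat w_U,R_1-R_2\rangle_n\le2z_{AB},$$
which is the required contradiction.

*The true candidate is rarely rejected.* Take $P\in\mathcal P_n(k)$. If $(\sqrt n\beta,\sqrt n\alpha,k)$ is accepted, then $\sqrt n\hat\beta^*\in I$ gives $\sqrt n|\hat\beta^*-\beta|\le t_k\le zr_k$. By (3) the residual of this candidate is $e$, so (9) holds on $G_n$.

A test (10) or (11) can apply only at a vertex $\nu$ with $\|\nu\|_0=k$ and $\|\sqrt n\alpha-z\nu\|_\infty\le2z^{3/4}$. For large $n$ there is at most one such vertex, and it is not random. If there is none, the candidate is accepted on $G_n$.

Otherwise, consider a critical pair with $\nu^-=\nu$. By Lemma 2, (12) and (1), the probability that $G_n$ occurs and (10) fails is at most
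$$P\big(\langle w_U,\tilde e\rangle>z+\delta_{AB}+o(1/z)\big)=(x_{\nu^+}/x_\nu+o(1))\bar\Phi(z).$$
For a pair with $\nu^+=\nu$, the corresponding bound for (11) is $(x_{\nu^-}/x_\nu+o(1))\bar\Phi(z)$. Summing over pairs and using (7),
$$P\big(\sqrt n|\hat\beta^*-\beta|>zr_k\big)\le P(G_n^c)+\Big(\sum_\mu H_{\nu\mu}\frac{x_\mu}{x_\nu}+o(1)\Big)\bar\Phi(z)\le\big(\lambda(r,p)p_k+o(1)\big)\bar\Phi(z).$$
This is uniform in $P$ and proves (a).

For (b), all statements below hold with probability tending to one. As $\hat\pi_j=\beta+\alpha_j/\gamma_j+O_p(n^{-1/2})$, the vote selects exactly the valid instruments, so $\tilde\beta=\hat\beta_{or}$. It remains to show that $\sqrt n\hat\beta_{or}\in I$.

The median converges in probability to a constant, so $\hat\sigma=O_p(1)$. By (3) and (9), uniformly over accepted candidates,
$$(b-\sqrt n\beta)\hat\gamma+a-\sqrt n\alpha=e-R=O_p(z).\tag{14}$$
For $j\notin\operatorname{supp}a$, this gives $\alpha_j/\gamma_j=b/\sqrt n-\beta+o_p(1)$. These fixed ratios are therefore all equal. There are more than $L/2$ of them, so by the plurality rule they are zero. Thus $\operatorname{supp}\alpha\subset\operatorname{supp}a$.

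If $\|\alpha\|_0>m$, no candidate is accepted and $I=\mathbb R$. Otherwise Lemma 2 applies. Take the inner product of (14) with $\hat w_U$ for $U=\operatorname{supp}a$, and use $\sqrt n(\hat\beta_{or}-\beta)=O_p(1)$. This gives
$$|b-\sqrt n\hat\beta_{or}|\le\tau_kz+O_p(1).$$
The right side is below $t_k$ if $r_k>\tau_k$. For $k\ge1$ this always holds, because $r_k\ge\tau_{2k}>\tau_k$.

The remaining case is $k=0$ and $r_0=\tau_0$. Then $\alpha=0$, and $(\emptyset,\emptyset)$ is critical with $\delta_{\emptyset\emptyset}=0$. Conditions (10) and (11) then say that $|\sqrt n\hat\beta_\emptyset-b|\le t_0$, and $\hat\beta_\emptyset=\hat\beta_{or}$. So $\sqrt n\hat\beta_{or}$ lies in the interval of every accepted candidate. ∎

The simplest case has a single bound $s$. Take $m=s$, and $r_k=\tau_{2s}$ and $p_k=1$ for all $k$. The critical pairs are then the ordered splits of the least favourable sets of size $2s$ into two halves. Let $\rho_s$ be the largest eigenvalue of the corresponding matrix $H$.

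**Corollary 1** *For every $s<L/2$,*
$$\inf_{\hat\beta}\sup_{P\in\mathcal P_n(s)}P\big(\sqrt n|\hat\beta-\beta|>z\tau_{2s}\big)=(\rho_s+o(1))\,\bar\Phi(z),$$
*and this is attained by an estimator with the oracle property of Theorem 1(b).*

The next result shows when $s$ need not be known.

**Corollary 2** *If $\tau_{2k}+\tau_{2l}>2\tau_{k+l}$ for all $0\le k<l\le m$, then one estimator attains the bound of Corollary 1, constant included, for all $s\le m$ simultaneously. If $\tau_{2k}+\tau_{2l}<2\tau_{k+l}$ for some $k,l\le m$, no estimator has worst-case error probabilities $O(\bar\Phi(z))$ at all these radii.*

**Proof.** Take $r_k=\tau_{2k}$ and $p_k=\rho_k$. In the first case every critical pair has $|A|=|B|$. The graph is therefore the disjoint union of the graphs defining $\rho_0,\dots,\rho_m$, and $\lambda(r,p)=1$. The weights are constant on each component, so $\hat\beta^*$ does not depend on them. In the second case $r$ is not feasible and Proposition 2 applies. ∎

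Improving on the median needs no such convexity condition. Let $m=\lceil L/2\rceil-1$ and define, downwards from $r_m^*=\tau_{2m}$,
$$r_k^*=\max\Big\{\tau_{2k},\ \max_{k<l\le m}(2\tau_{k+l}-r_l^*)\Big\}.\tag{15}$$
By construction $r^*$ is feasible, and none of its entries can be lowered without violating (4).

**Corollary 3** *Let $m=\lceil L/2\rceil-1$ and $0<\eta<1$. Take $r_m=\tau_{2m}$, and $r_k=(1-\eta)r_k^*+\eta\tau_{m+k}$ for $k<m$. For every design satisfying Assumption 1, $\hat\beta^*$ has the oracle property and attains the bound of Corollary 1 at $s=m$. For each $k<m$ there is a constant $c_k<1$ such that, for large $n$,*
$$\sup_{\mathcal P_n(k)}P\big(\sqrt n|\hat\beta^*-\beta|>zr_k\big)\le\bar\Phi(z),\qquad \sup_{\mathcal P_n(k)}P\big(\sqrt n|\hat\beta_{\rm med}-\beta|>zr_k\big)\ge e^{-c_kz^2/2}.$$

**Proof.** For $l>k$ we have $r_l^*\ge\tau_{2l}>\tau_{k+l}$, so $2\tau_{k+l}-r_l^*<\tau_{k+l}\le\tau_{m+k}$. Also $\tau_{2k}<\tau_{m+k}$ for $k<m$. Hence $r_k^*<r_k<\tau_{m+k}$ for $k<m$, and (4) is strict unless $k=l=m$.

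The graph is thus the one defining $\rho_m$, and $\hat\beta^*$ does not depend on $p$. Apply Theorem 1 with $p_m=\rho_m$ and $p_k=1/2$ for $k<m$, so that $\lambda(r,p)=1$. For the median, apply Proposition 1 with $t=zr_k$ and any $c_k\in(r_k^2/\tau_{m+k}^2,1)$. ∎

**Remark 2** *The proof of Theorem 1 bounds the error by the observable radius $t_m$. So $\hat\beta^*\pm t_m/\sqrt n$ is a confidence interval whose non-coverage over $\mathcal P_n(m)$ is at most $(\lambda(r,p)p_m+o(1))\bar\Phi(z)$.*

## 5 Some Examples

For $s=0$ the graph is a single loop, and $\rho_0=2$ gives the usual two-sided normal tail. Suppose that $s\ge1$ and that the least favourable set of size $2s$ is unique. Then all endpoints are distinct, the graph is a matching, and $\rho_s=1$.

For $Q=I_L$ and $s\ge1$ there is a closed form that allows for ties. Here $c_U$ is $\gamma$ restricted to $U$, so a least favourable set contains $2s$ instruments with the largest $|\gamma_j|$. Suppose that $N$ instruments share the $2s$-th largest value of $|\gamma_j|$, and that $q$ of them are needed to complete the set.

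The endpoint $\nu^-$ depends only on $A$, and $\nu^+$ only on $B$. The two types never coincide, as their signs relative to $\gamma$ differ. If $A$ contains $i$ tied instruments, then $B$ contains $q-i$. The pairs with a given $i$ form a bipartite graph with constant degrees $\binom{N-i}{q-i}$ and $\binom{N-q+i}{i}$ on its two sides. Its largest eigenvalue is the geometric mean of these degrees, so
$$\rho_s=\max_{\max(0,q-s)\le i\le\min(s,q)}\left\{\binom{N-i}{q-i}\binom{N-q+i}{i}\right\}^{1/2}.\tag{16}$$
We evaluate this for the two main simulation designs of WFDS, which have $L=10$, $Q=I_L$ and $\sigma=1$.

### 5.1 Equal strength instruments

With equal strengths, $\tau_j$ is proportional to $(L-j)^{-1/2}$, which is strictly convex in $j$. So Corollary 2 applies, and (16) gives $\rho_s=\binom{L-s}{s}$ for $s\ge1$. Table 1 gives the values for $\gamma_j=0.2$. A single estimator attains the first two rows for all five values of $s$.

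Table 1. Tail constants; $L=10$, $\gamma_j=0.2$

| $s$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Minimax scale $\tau_{2s}$ | 1.58 | 1.77 | 2.04 | 2.50 | 3.54 |
| Minimax constant $\rho_s$ | 2 | 9 | 28 | 35 | 15 |
| Lower bound $\tau_{4+s}$ on the scale of the median | 2.04 | 2.24 | 2.50 | 2.89 | 3.54 |

### 5.2 Unequal strength instruments

Now let three instruments have $\gamma_j=0.6$ and seven have $\gamma_j=0.2$. For $s=3$ we again have $\tau_6=2.50$. But now $N=7$ and $q=3$, so $\rho_3=\sqrt{75}$. The minimax constant is therefore not in general a count of competing models.

In this design $\tau_2+\tau_4=3.29<3.78=2\tau_3$, so no estimator is minimax for all $s$ at once. The profile (15) is $r^*=(1.28,\,1.74,\,2.04,\,2.50,\,3.54)$. The lower bounds for the median are the same as in Table 1.

## 6 Conclusions

For a fixed number of relevant instruments and homoskedastic errors, we have found the exact minimax tail probability for the causal effect in a moderate deviation range, jointly over all $s<L/2$. Condition (4) says which radii are attainable, and the eigenvalue (6) gives the constant. The optimal estimator keeps the oracle property under the plurality rule. It can be tuned to be minimax over the majority class while having a better exponent than the median for every smaller $s$.

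The results do not cover weak instruments, growing $L$, or exact optimality at a fixed confidence level. They are local in the design, and the constant is discontinuous at ties, so convergence may be slow near a tie. The estimator also enumerates subsets of instruments, so its cost grows exponentially with $L$. Whether a faster estimator attains the same constant remains open.

## References

[1] Bickel, P.J., (1981), Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space is Restricted, *Annals of Statistics* 9, 1301-1309.

[2] Birgé, L., (1983), Approximation dans les Espaces Métriques et Théorie de l'Estimation, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 65, 181-237.

[3] Burman, A., A. Datta and E.L. Ogburn, (2026), Selection-Free Inference for Mode-Based Estimators under the Plurality Rule, arXiv:2612.04838.

[4] Cai, T.T. and M.G. Low, (2004), Minimax Estimation of Linear Functionals over Nonconvex Parameter Spaces, *Annals of Statistics* 32, 552-576.

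[5] Efron, B. and C. Morris, (1971), Limiting the Risk of Bayes and Empirical Bayes Estimators, Part I: The Bayes Case, *Journal of the American Statistical Association* 66, 807-815.

[6] Ermakov, M., (2012), The Sharp Lower Bound of Asymptotic Efficiency of Estimators in the Zone of Moderate Deviation Probabilities, arXiv:1206.1465.

[7] Guo, Z., (2023), Causal Inference with Invalid Instruments: Post-selection Problems and a Solution Using Searching and Sampling, *Journal of the Royal Statistical Society B* 85, 959-985.

[8] Guo, Z., H. Kang, T.T. Cai and D.S. Small, (2018), Confidence Intervals for Causal Effects with Invalid Instruments by Using Two-Stage Hard Thresholding with Voting, *Journal of the Royal Statistical Society B* 80, 793-815.

[9] Han, C., (2008), Detecting Invalid Instruments Using $L_1$-GMM, *Economics Letters* 101, 285-287.

[10] Kang, H., Y. Lee, T.T. Cai and D.S. Small, (2022), Two Robust Tools for Inference about Causal Effects with Invalid Instruments, *Biometrics* 78, 24-34.

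[11] Kang, H., A. Zhang, T.T. Cai and D.S. Small, (2016), Instrumental Variables Estimation with Some Invalid Instruments and its Application to Mendelian Randomization, *Journal of the American Statistical Association* 111, 132-144.

[12] Kotekal, S. and C. Gao, (2024), Optimal Estimation of the Null Distribution in Large-Scale Inference, arXiv:2401.06350.

[13] Leeb, H. and B.M. Pötscher, (2008), Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator, *Journal of Econometrics* 142, 201-211.

[14] Lin, Y., F. Windmeijer, X. Song and Q. Fan, (2024), On the Instrumental Variable Estimation with Many Weak and Invalid Instruments, *Journal of the Royal Statistical Society B* 86, 1068-1088.

[15] Mei, Z., Q. Fan and Z. Guo, (2026), Identification and Robust Inference for Multiple Treatments with Possibly Invalid Instruments, arXiv:2607.21481.

[16] Mo, Y. and B. Sinopoli, (2015), Secure Estimation in the Presence of Integrity Attacks, *IEEE Transactions on Automatic Control* 60, 1145-1151.

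[17] Ren, X., Y. Mo, J. Chen and K.H. Johansson, (2020), Secure State Estimation with Byzantine Sensors: A Probabilistic Approach, *IEEE Transactions on Automatic Control* 65; arXiv:1903.05698.

[18] Ren, X., J. Yan and Y. Mo, (2018), Binary Hypothesis Testing with Byzantine Sensors: Fundamental Tradeoff between Security and Efficiency, *IEEE Transactions on Signal Processing* 66, 1454-1468.

[19] Saulis, L. and V.A. Statulevičius, (1991), *Limit Theorems for Large Deviations*, Dordrecht: Kluwer.

[20] Windmeijer, F., H. Farbmacher, N. Davies and G. Davey Smith, (2017), On the Use of the Lasso for Instrumental Variables Estimation with Some Invalid Instruments, HEDG Working Paper 17/22, University of York.

[21] Windmeijer, F., X. Liang, F.P. Hartwig and J. Bowden, (2021), The Confidence Interval Method for Selecting Valid Instrumental Variables, *Journal of the Royal Statistical Society B* 83, 752-776.

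## A Appendix

### A.1 Proof of Lemma 2

We use two standard results for the standardised sum $S_n$ of i.i.d. centred variables whose variance is bounded away from zero.

- If the third absolute moment is bounded, the Berry–Esseen theorem gives $\sup_u|P(S_n>u)-\bar\Phi(u)|=O(n^{-1/2})$.
- If an exponential moment of the absolute value is bounded, Cramér's theorem gives $P(S_n>u)/\bar\Phi(u)=1+O((1+u^3)/\sqrt n)$ for $0\le u=o(n^{1/6})$, see Saulis and Statulevičius (1991).

In both results the constants depend only on the stated bounds.

(a) We have $\langle w,\tilde e\rangle=n^{-1/2}\sum_iw'Z_i\varepsilon_i/\sigma^2$, with mean zero and variance $1+O(n^{-1/3})$. Standardising moves a threshold $u\le z+1$ by $O(zn^{-1/3})=o(1/z)$, which changes $\bar\Phi(u)$ by a factor $1+o(1)$. Under Assumption 2(a), $\bar\Phi(z+1)\ge n^{-1/4-o(1)}$, so the Berry–Esseen error is negligible. Under Assumption 2(b), Cramér's theorem applies.

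(b) Let $G_n$ be the event that $\|\tilde e\|\le z+\frac12$ and that every entry of $n^{-1}\sum_iW_iW_i'$ is within $n^{-1/3}$ of its mean.

The unit sphere has a $1/(8z)$-net with $O(z^L)$ points. If $\|\tilde e\|>z+\frac12$, some point $w$ of the net has $\langle w,\tilde e\rangle>z+\frac14$. By (a), this has probability $O(z^L)\bar\Phi(z+\frac14)=o(\bar\Phi(z))$.

Under Assumption 2(a), each centred sample moment has third absolute moment $O(n^{-3/2})$ by Rosenthal's inequality. So it exceeds $n^{-1/3}$ with probability $O(n^{-1/2})$. Under Assumption 2(b), Bernstein's inequality gives probability $O(\exp(-cn^{1/3}))$. In each case the bound is $o(\bar\Phi(z))$.

On $G_n$, both $\hat Q-Q$ and $\hat\gamma-\gamma$ are $O(n^{-1/3})$, so $e-\tilde e=O(zn^{-1/3})$. More than half of the instruments are valid, so the median lies between the smallest and the largest valid ratio. By (3), $\hat\beta_{\rm med}-\beta=O(z/\sqrt n)$, whatever the value of $\alpha$. Hence
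$$\hat\sigma^2=\frac1n\big\|M_Z\big(\varepsilon-(\hat\beta_{\rm med}-\beta)v\big)\big\|_2^2=\frac{\varepsilon'\varepsilon-e'\hat Qe}{n}+O(z/\sqrt n)=\sigma^2+O(n^{-1/3}).$$
The inner product and the vectors $w_U$ are smooth functions of the design. So $\|e\|_n-\|\tilde e\|$ and $\langle\hat w_U,e\rangle_n-\langle w_U,\tilde e\rangle$ are both $O(zn^{-1/3})=o(1/z)$. ∎

### A.2 Proof of Proposition 2

Suppose first that $r$ is feasible and has a critical pair, as the bound is trivial when there is none. Put
$$J=(zn^{1/6})^{1/2},\qquad \zeta=z(1+h),$$
with $h$ as in (8). Then $z=o(J)$, $J=o(n^{1/6})$ and $\bar\Phi(\zeta)/\bar\Phi(z)\to1$.

*Reduction to a normal mean.* Let $(Z_i,\varepsilon_i^0,v_i)$ have the normal reference law, and let $\kappa=\mathrm{Cov}(\varepsilon^0_i,v_i)/\sigma^2$. For $|b|\le J$ and $a=O(z)$, put $\psi=(b\gamma+a)/\sqrt n$ and generate
$$Y_i=Z_i'\psi+\varepsilon_i^0,\qquad D_i=Z_i'(\gamma+\kappa\psi)+v_i.$$
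Substitution shows that this is model (2) with
$$\beta=\frac{b}{\sqrt n+\kappa b},\qquad \alpha=\frac{a}{\sqrt n+\kappa b},\qquad \varepsilon_i=\varepsilon_i^0-\beta v_i.$$
Its design is within $O(J/\sqrt n)=o(n^{-1/3})$ of the reference value, so it belongs to $\mathcal P_n(\|a\|_0)$ for large $n$. Also $\sqrt n\beta=b+O(zn^{-1/3})$.

Given $Z$, the vector $d-\kappa y$ is independent of $y$, and its law does not depend on $(b,a)$. So $\sqrt n\hat\Gamma\sim N(b\gamma+a,\sigma^2\hat Q^{-1})$ is sufficient given $Z$. Let $\omega=(1+n^{-1/3})^{-1/2}$, and let $E_n$ be the event that $\hat Q^{-1}-\omega^2Q^{-1}$ is positive semidefinite. Its probability tends to one and does not depend on $(b,a)$.

Suppose now that we observe only
$$X\sim N(b\gamma+a,\ \sigma^2Q^{-1}),$$
whose noise is standard normal in the inner product $\langle\cdot,\cdot\rangle$. Draw $Z$ conditionally on $E_n$. Add to $\omega X$ independent normal noise with covariance $\sigma^2(\hat Q^{-1}-\omega^2Q^{-1})$, take the result as $\sqrt n\hat\Gamma$, and complete the sample by sufficiency. This produces a sample with parameters $(\omega b,\omega a)$, conditioned on $E_n$.

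Apply $\hat\beta$ to this sample and put $\hat b=\sqrt n\hat\beta/\omega$. As $n^{-1/3}=o(h)$, the event $|\hat b-b|\ge\zeta r_k$ implies $\sqrt n|\hat\beta-\beta|>zr_k$ for large $n$. Write $P_{b,\nu}$ for probability when $a=\zeta\nu$, and $F_{b,\nu}$ for the event $|\hat b-b|\ge\zeta r_{\|\nu\|_0}$. We have shown that, uniformly over $|b|\le J$ and vertices $\nu$,
$$P_{b,\nu}(F_{b,\nu})\le(1+o(1))\,\mathcal R_n(\hat\beta)\,p_{\|\nu\|_0}\bar\Phi(\zeta).\tag{17}$$

*One edge.* Fix any positive vector $x$ on the vertices. Take a critical pair with union $U$, and write $x_\pm=x_{\nu^\pm}$. For $b_-\in\mathbb R$ let $b_+=b_-+2\zeta\sigma_U$.

As $b_+-b_-=\zeta(r_{|A|}+r_{|B|})$, at least one of $F_{b_-,\nu^-}$ and $F_{b_+,\nu^+}$ always occurs. By (5), the two means of $X$ differ by $2\zeta w_U$.

Write $X$ as the midpoint of these means plus $uw_U+X_\perp$, with $X_\perp$ orthogonal to $w_U$. Let $C$ be the event that $|u|\le1$ and $\|X_\perp\|\le\sqrt\zeta$. Under both laws $X_\perp$ is independent of $u$, has the same distribution, and satisfies its bound with probability $1-o(1)$. Therefore
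$$x_-^2P_{b_-,\nu^-}(F_{b_-,\nu^-}\cap C)+x_+^2P_{b_+,\nu^+}(F_{b_+,\nu^+}\cap C)\ge(1-o(1))\int_{-1}^1\min\{x_-^2\phi(u+\zeta),\,x_+^2\phi(u-\zeta)\}\,du.$$
The two functions cross at $u_0=\zeta^{-1}\log(x_-/x_+)$. By (1), the integral equals
$$x_-^2\bar\Phi(\zeta+u_0)+x_+^2\bar\Phi(\zeta-u_0)-(x_-^2+x_+^2)\bar\Phi(\zeta+1)=(2x_-x_++o(1))\bar\Phi(\zeta).\tag{18}$$

*Adding the edges.* Fix $(b,\nu)$. Each event $C$ attached to it confines $X$ to within $1+\sqrt\zeta$ of a point $b\gamma+\zeta\nu\pm\zeta w_U$. The sign is plus when $\nu=\nu^-$ and minus when $\nu=\nu^+$.

These vectors $\pm w_U$ are distinct. Their inner product with $\gamma$ reveals the sign. For a given sign, $\nu$ fixes one member of the pair, so different pairs have different unions, and Lemma 1(c) applies. For large $n$ the events $C$ attached to $(b,\nu)$ are therefore disjoint.

We may thus sum (18) over critical pairs and integrate over those $b_-$ for which both $b_-$ and $b_+$ lie in $[-J,J]$. This gives
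$$\sum_\nu x_\nu^2\int_{-J}^JP_{b,\nu}(F_{b,\nu})\,db\ge(2J-O(\zeta))\,(x'Hx+o(1))\,\bar\Phi(\zeta).$$
Combining this with (17) and $\zeta=o(J)$,
$$\liminf_{n\to\infty}\mathcal R_n(\hat\beta)\ge\frac{x'Hx}{\sum_\nu p_{\|\nu\|_0}x_\nu^2}.$$
As $H$ is non-negative, the supremum of the right side over positive $x$ is $\lambda(r,p)$.

*Infeasible profiles.* If (4) fails, let $c=\max_{k,l}2\tau_{k+l}/(r_k+r_l)>1$. The profile $cr$ is feasible. It has a critical pair, obtained by splitting a least favourable set of size $k+l$ for a maximising $(k,l)$. So $\lambda(cr,p)>0$. Applying the bound just proved with $cr$ and $z/c$ in place of $r$ and $z$ gives
$$\mathcal R_n(\hat\beta)\ge\big(\lambda(cr,p)-o(1)\big)\frac{\bar\Phi(z/c)}{\bar\Phi(z)}\to\infty.\qquad ∎$$
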